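# The Stochastic Complexity of Every Matrix Function and Variance-Reduced Chebyshev Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbf X$ be the average of $n$ symmetric matrices of norm at most one. For every Lipschitz function $f$, we determine how many products with individual summands are needed to compute $f(\mathbf X)\chi$ to high accuracy. The answer is an explicit formula that records where, and at which scales, $f$ fails to resemble a polynomial of logarithmic degree. It is tight against all adaptive randomized algorithms, up to polylogarithmic factors and a polynomial change in the accuracy.

One consequence is that principal component projections at $k$ thresholds, with transition width $\gamma$, can be computed together using $\widetilde O(nk+\sqrt{nk}/\gamma)$ products. This is optimal when the thresholds are spread out.

The upper bound comes from a variance-reduced Clenshaw recurrence. The lower bound extracts local analytic approximations to $f$ from an arbitrary algorithm.

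## 1 Introduction

Ridge regression, principal component projection (PCP) and principal component regression (PCR) all apply a function of a covariance matrix to a vector. A covariance matrix is an average over data points, and multiplying by one term is much cheaper than multiplying by the whole average. After a shift and a rescaling, these tasks are instances of one problem:

> Given symmetric $\mathbf X_1,\dots,\mathbf X_n$ with $\|\mathbf X_i\|\le 1$ and average $\mathbf X$, approximate $f(\mathbf X)\chi$ using few queries $(i,v)\mapsto \mathbf X_iv$.

If $f$ is close to a polynomial of degree $D$, then $nD$ queries suffice. For $n=1$, polynomial degree also gives lower bounds [9], so approximation theory explains the cost. We ask what plays the role of polynomial degree when $n$ is large.

### 1.1 Beating Full Passes

Stochastic methods beat $nD$ for particular functions. Ridge regression with condition number $\kappa$ has $D=\widetilde\Theta(\sqrt\kappa)$ but needs only $\widetilde O(n+\sqrt{n\kappa})$ queries [1].

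Frostig *et al.* [10] transferred such speedups to PCP with relative gap $\gamma$, using $\widetilde O(\gamma^{-2})$ ridge regressions. Allen-Zhu and Li [2] improved this to $\widetilde O(\gamma^{-1})$ through a stable Chebyshev recurrence, and gave a formulation that needs no eigengap. Jin and Sidford [11] then used rational approximation to remove the factor $1/\gamma$ from the cost of reading the data.

Each of these results pairs one function with one approximation and one linear solver. They do not say which functions admit a speedup, how large it can be, or whether a reduction to separate linear systems loses anything.

### 1.2 From Queries to Local Polynomial Approximation

Write $x=\cos\theta$. For each power of two $N$, cut $[0,\pi]$ into $N$ equal *cells*. Call a cell *rough* if no polynomial of degree $\log(1/\varepsilon)$ approximates $f$ within $\varepsilon$ on that cell and its neighbors. For $M\le N$, let $W(N,M)$ count the level-$M$ cells that contain a rough level-$N$ cell. We show that the query complexity is

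$$\boxed{\ \mathcal C_n(f,\varepsilon)\;=\;n+\max_{N}\ \min_{M\le N}\ \frac NM\Big(n\,W(N,M)+M^2\Big)\ }\tag{1.1}$$

where $N$ ranges over the levels that have a rough cell.

The formula describes an algorithm. A Chebyshev recurrence of length $N$ is cut into $N/M$ blocks, and each block uses $W(N,M)$ full passes and $M^2$ samples.

**Main Challenges.** Both directions must account for the interaction between different parts of the spectrum.

- Sharing samples. The term $M^2$ is not multiplied by $W(N,M)$, so one set of samples must serve all rough cells at once.
- Limiting this sharing. Costs of different cells do not add, so a direct-sum argument cannot prove the lower bound. The proof must also handle an arbitrary $f$.

### 1.3 Our Results and Main Ideas

Let $Q_n(f,\varepsilon)$ be the randomized query complexity at accuracy $\varepsilon$, in the worst case over all dimensions. Suppose that $|f|\le1$, that $f$ is not nearly constant, and that $n$ and the Lipschitz constant of $f$ are at most $1/\varepsilon$. Theorems 7.1 and 7.2 give

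$$Q_n(f,2\varepsilon)\le\widetilde O\big(\mathcal C_n(f,\varepsilon)\big)\qquad\text{and}\qquad \mathcal C_n(f,\varepsilon)\le\widetilde O\big(Q_n(f,\varepsilon^{50})\big),$$

where $\widetilde O$ hides powers of $\log(1/\varepsilon)$. The bounds match whenever a polynomial change of accuracy costs only logarithmic factors. This is the usual situation for linearly convergent methods. Both theorems also cover gap-free tasks, in which $f$ is prescribed on only part of the spectrum.

Here are three consequences.

- **No function gains more than $\sqrt n$.** The function $f$ always has a $2\varepsilon$-approximating polynomial of degree $\widetilde O(\mathcal C_n/\sqrt n)$.
- **Some functions gain nothing.** For the Chebyshev polynomial $\mathcal T_D$, sign alternation makes every cell rough at a level $N=\widetilde\Omega(D)$. Its complexity is therefore $\widetilde\Theta(nD)$.
- **Many thresholds share their cost.** Gap-free projections at $k$ spread-out thresholds cost $\widetilde\Theta(nk+\sqrt{nk}/\gamma)$ in total (Theorem 7.4). A shared Chebyshev basis costs $n/\gamma$, and $k$ separate optimal runs cost $k(n+\sqrt n/\gamma)$. For $k=\sqrt n$ and small $\gamma$, both lose a factor $n^{1/4}$.

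For the upper bound, we look at Clenshaw's iterates as a sequence in time. If a polynomial is concentrated on a few cells, this sequence lies close to a known low-dimensional space, whatever $\mathbf X$ is. A few full passes therefore multiply an entire approximate trajectory by $\mathbf X$. We use that trajectory as the snapshot for variance reduction.

For the lower bound, we run the algorithm on two instances. A forest of stars shows that each rough cell costs a full pass. An infinite tree with randomly accessible edge colors turns the algorithm into a family of nilpotent matrices, one for each spectral location. Their squared Frobenius norms sum to at most the number of queries. At a location whose share is small, Carleman's inequality produces an analytic approximation to $f$, so that location is not rough.

### 1.4 Related Work

The closest algorithms are those of [2, 10, 11]; see also [14] for Lanczos and [16] for variance reduction with monotone operators. Our snapshots follow SVRG [12], and our block decomposition is a Chebyshev form of Paterson–Stockmeyer [17]. Our outer error analysis follows [2]. Bakshi and Tang [4] use sampling inside Clenshaw's recurrence, and Campbell [7] uses it for the matrix exponential. Their costs are polynomial in $1/\varepsilon$.

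Woodworth and Srebro [18] prove nearly tight randomized lower bounds for convex finite sums. Their randomized hard instances are not quadratic, but we borrow their use of orthogonal blocks. Polynomial degree gives lower bounds for full matrix-vector queries [9] and for entry queries [13]. Our reduction to linear schemes is a variant of the random-rotation argument of Chewi *et al.* [8].

The star argument combines Nisan's rank method [15] with the link between Loewner matrices and barycentric interpolation [3]. The resolvent calculation on the tree is the subordination formula of free probability [5], which we verify directly.

**Roadmap.**

- Sections 2 and 3 give background and definitions.
- Section 4 develops the variance-reduced recurrence.
- Section 5 reduces arbitrary algorithms to linear schemes.
- Section 6 analyzes the two hard instances.
- Section 7 states the main theorems.
- The appendices contain all deferred proofs.

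## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms. For a set $K$, $\mathbf P_K$ is the spectral projection onto $K$ of the average matrix under discussion. Let $\ell=\lceil\log(1/\varepsilon)\rceil$. The notations $\widetilde O,\widetilde\Omega$ hide fixed powers of $\ell$, and $c,C$ denote positive absolute constants.

**Assumption 2.1.** The number $\varepsilon$ is below a sufficiently small absolute constant, and $n\le1/\varepsilon$. The function $f\colon[-1,1]\to[-1,1]$ is $(1/\varepsilon)$-Lipschitz. The set $K\subseteq[-1,1]$ is a nonempty finite union of disjoint closed intervals, each of length at least $\varepsilon$.

Let $\mathcal T_k,\mathcal U_k$ be the Chebyshev polynomials of the first and second kind. On $[-1,1]$ we have $|\mathcal U_k|\le k+1$ and $(1-x^2)\,\mathcal U_k(x)^2\le1$.

**Fact 2.2** (Clenshaw; see [2, Lemma 6.2 and Fact D.1]). *Let $b_{m+1}=b_{m+2}=0$ and $b_r=2\mathbf Yb_{r+1}-b_{r+2}+\vec c_r$. Then*
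$$b_r=\sum_{k=r}^m\mathcal U_{k-r}(\mathbf Y)\vec c_k\qquad\text{and}\qquad\sum_{k=0}^m\mathcal T_k(\mathbf Y)\vec c_k=\vec c_0+\mathbf Yb_1-b_2 .$$

**Fact 2.3** (Markov, Nikolskii, Bernstein; see [6]). *Let $p$ have degree at most $k$, where $k\ge1$. Let $I=[a,b]$ and $A=\max_I|p|$. Then:*

1. *$|p'|\le2k^2A/|I|$ on $I$.*
2. *$A^2\le(k+1)^2\,|I|^{-1}\int_Ip^2$.*
3. *$|p(z)|\le eA$ whenever $x\in I$ and $|z-x|\le c\big(\sqrt{(x-a)(b-x)}/k+|I|/k^2\big)$.*

The discs in item 3 lie inside the Bernstein ellipse of $I$ with parameter $1+1/k$.

**Lemma 2.4** (Carleman). *If $\mathbf B$ is a nilpotent matrix, then $\|(\mathbf I-\mathbf B)^{-1}\|^2\le\exp(1+\|\mathbf B\|_F^2)$.*

*Proof.* The singular values $s_1\ge\dots\ge s_q$ of $\mathbf I-\mathbf B$ have product $1$. Since $\operatorname{Tr}\mathbf B=0$, we have $\sum_j(s_j^2-1)=\|\mathbf B\|_F^2$. Hence $s_q^{-2}=\prod_{j<q}s_j^2\le\exp\sum_{j<q}(s_j^2-1)\le\exp(1+\|\mathbf B\|_F^2)$. □

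## 3 Approximate Matrix Functions and Rough Cells

**Definition 3.1.** *An algorithm is $(\varepsilon',B)$-approximate for $(f,K)$ if the following holds in every dimension. For all symmetric $\mathbf X_1,\dots,\mathbf X_n$ of norm at most $1$ and every unit vector $\chi$, with probability at least $2/3$ its output $\xi$ satisfies*
$$\|\mathbf P_K(\xi-f(\mathbf X)\chi)\|\le\varepsilon'\qquad\text{and}\qquad\|\xi\|\le B .$$

As in [2], eigenvalues outside $K$ are allowed, but accuracy is not required there. The algorithm may do unlimited computation between queries.

A *level* is a power of two. The level-$N$ cells are $J=[\pi j/N,\pi(j+1)/N]$ for $0\le j<N$. We write $3J$ for the union of $J$ and its neighbors.

**Definition 3.2.** *A cell $J$ is smooth if some real polynomial $p_J$ of degree at most $\ell$ satisfies*
$$|p_J-f|\le\varepsilon\ \text{ on }K\cap\cos(3J),\qquad|p_J|\le\varepsilon^{-10}\ \text{ on }\cos(3J).$$
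*Otherwise it is rough. For levels $M\le N$, $W(N,M)$ is the number of level-$M$ cells that contain a rough level-$N$ cell. We define $\mathcal C_n$ by (1.1), where an empty maximum is zero.*

When $K=[-1,1]$, the size bounds on $\xi$ and $p_J$ that we use follow from the accuracy conditions.

**Fact 3.3.** *Rough cells occur only at levels $N\le10\varepsilon^{-2}$, and $\mathcal C_n\le n\varepsilon^{-3}$.*

Indeed, at higher levels a constant can serve as $p_J$. For the second claim, take $M=1$.

## 4 Variance-Reduced Computation of Matrix Chebyshev Polynomials

### 4.1 Clenshaw's Method with a Snapshot Trajectory

Let $q=\sum_{k=0}^mc_k\mathcal T_k$. Let $b=(b_1,\dots,b_m)$ be the trajectory in Fact 2.2 for $\mathbf Y=\mathbf X$ and $\vec c_k=c_kv$. Let $\Pi$ be an orthogonal projection of rank $R$ on $\mathbb R^m$, which acts on trajectories through their time index. Entries with index above $m$ are zero.

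> **Algorithm 1** `VRClenshaw`$(q,\Pi,v,s)$
>
> 1. Set $y\leftarrow0$.
> 2. Repeat for $s$ epochs:
>    - Compute $\mathbf Xy_1,\dots,\mathbf Xy_m$. Since $y=\Pi y$, this takes $R$ full products.
>    - For $r=m,\dots,1$, let $\widetilde{\mathbf X}_r$ be the average of $48m$ fresh uniform samples from the $\mathbf X_i$, and set
>    $$u_r\leftarrow2\mathbf Xy_{r+1}+2\widetilde{\mathbf X}_r(u_{r+1}-y_{r+1})-u_{r+2}+c_rv .$$
>    - Set $y\leftarrow\Pi u$.
> 3. Return $c_0v+\mathbf Xy_1-y_2$.

An epoch uses $O(nR+m^2)$ queries and vector operations. Define $\|v\|_*^2=v^\top(\mathbf I-\mathbf X^2+m^{-2}\mathbf I)v$. For a trajectory, put $\|y\|_*^2=\sum_r\|y_r\|_*^2$.

**Theorem 4.1.** *After $s$ epochs, $\ \mathbb E\|y-b\|_*^2\le2^{-s}\|b\|_*^2+2\|b-\Pi b\|_*^2$.*

*Proof.* Fix $y$ at the start of an epoch. The sequence $u$ obeys the exact recurrence with the extra term
$$\delta_r=2(\widetilde{\mathbf X}_r-\mathbf X)(u_{r+1}-y_{r+1}).$$
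By Fact 2.2, $u_r-b_r=\sum_{k\ge r}\mathcal U_{k-r}(\mathbf X)\delta_k$. The $\delta_k$ are martingale differences. For every vector $a$ and every $j<m$,
$$\mathbb E_i\|(\mathbf X_i-\mathbf X)a\|^2\le\|a\|^2-\|\mathbf Xa\|^2\le\|a\|_*^2,\qquad\|\mathcal U_j(\mathbf X)a\|_*^2\le2\|a\|^2 .$$
Therefore
$$\mathbb E\|u-b\|_*^2\le2m\sum_k\mathbb E\|\delta_k\|^2\le\tfrac16\,\mathbb E\|u-y\|_*^2\le\tfrac13\,\mathbb E\|u-b\|_*^2+\tfrac13\|y-b\|_*^2 .$$
This gives $\mathbb E\|u-b\|_*^2\le\frac12\|y-b\|_*^2$. Since $\Pi$ is orthogonal for the trajectory norm, $\|\Pi u-b\|_*^2\le\|u-b\|_*^2+\|b-\Pi b\|_*^2$. Iterating proves the claim. □

### 4.2 Localized Polynomials

In this subsection all levels are at most $20\varepsilon^{-2}$. A quantity is *negligible* if it is $e^{-\Omega(\ell^2)}$. It stays negligible when multiplied by $\mathsf{poly}(1/\varepsilon)$. Put $\eta=e^{-10\ell^2}$. The following standard construction is given in Appendix A.

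**Lemma 4.2.** *At each level $M$ there are polynomials $\phi_J$ of degree $O(M\ell^2)$, one per cell, that are nonnegative on $[-1,1]$ and sum to $1$. For every $\theta\in[0,\pi]$,*
$$\sum_{J:\ \operatorname{dist}(\theta,J)\ge\pi/M}\phi_J(\cos\theta)\le\eta .$$

For a union $S$ of level-$M$ cells, let $\phi_S=\sum_{J\subseteq S}\phi_J$, and let $S^{(t)}$ be $S$ enlarged by $t$ cells on each side. As functions of $\theta$, we have $\phi_S\le\eta$ outside $S^{(1)}$ and $\phi_{S^{(1)}}\ge1-\eta$ on $S$.

**Lemma 4.3.** *Let $q$ have degree $m=\widetilde O(M)$ and satisfy $|q|\le\mathsf{poly}(1/\varepsilon)$ on $[-1,1]$. Suppose $q(\cos\theta)$ is negligible outside $W\ge1$ level-$M$ cells. Then $\widetilde O(nW+M^2)$ queries compute $q(\mathbf X)v$ with root-mean-square error a negligible multiple of $\|v\|$.*

*Proof.* Set $c_j=0$ for $j>m$. For $r\ge1$,
$$b_r=\sum_{k<m}c_{r+k}\,\mathcal U_k(\mathbf X)v,\qquad c_{r+k}=\frac2\pi\int_0^\pi q(\cos\theta)\cos((r+k)\theta)\,d\theta .$$
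Only the $W$ cells contribute non-negligibly to the integral. In a cell with midpoint $\theta_J$, we have $|r(\theta-\theta_J)|=\widetilde O(1)$. A Taylor polynomial of some degree $D=\widetilde O(1)$ therefore approximates $e^{\mathrm ir(\theta-\theta_J)}$ with negligible error.

Let $\Pi$ project onto the span of the sequences $(r^j\cos r\theta_J)_r$ and $(r^j\sin r\theta_J)_r$, over these cells and all $j\le D$. It has rank $\widetilde O(W)$. Every sequence $(c_{r+k})_r$ is negligibly far from its range, so $\|b-\Pi b\|_*/\|v\|$ is negligible. Apply Theorem 4.1 with $s=\ell^2$, and note that $\|\cdot\|_*$ and $\|\cdot\|$ differ by a factor of at most $2m$. □

**Theorem 4.4.** *Let $S$ be a union of $W\ge1$ level-$M$ cells, and let $N\ge M$. Let $p$ have degree $\widetilde O(N)$ and satisfy $|p|\le\mathsf{poly}(1/\varepsilon)$ on $[-1,1]$. For a unit vector $\chi$, one can compute $(\phi_Sp)(\mathbf X)\chi$ with negligible root-mean-square error using $\widetilde O\big(\frac NM(nW+M^2)\big)$ queries.*

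*Proof.* For $0\le s<M$, with $\mathcal U_{-1}=0$,
$$\mathcal T_{tM+s}=\mathcal U_t(\mathcal T_M)\,\mathcal T_s-\mathcal U_{t-1}(\mathcal T_M)\,\mathcal T_{M-s}.$$
Indeed, the two sides agree for $t=0,1$ and satisfy the same recurrence in $t$. Hence $p=\sum_{t=0}^T\mathcal U_t(\mathcal T_M)q_t$, where $T=\widetilde O(N/M)$, $\deg q_t\le M$, and $|q_t|\le\mathsf{poly}(1/\varepsilon)$.

Let $\psi=\phi_{S^{(2)}}$. At every point, either $\phi_S\le\eta$ or $\psi\ge1-\eta$. Since $|\mathcal U_t'|\le(t+1)^3$, the polynomial $\phi_Sp$ differs negligibly from
$$\sum_{t=0}^T\mathcal U_t(\psi\mathcal T_M)\,\phi_Sq_t .$$
Applied to $\chi$, this is the vector $b_0$ of Fact 2.2 for $\mathbf Y=(\psi\mathcal T_M)(\mathbf X)$ and $\vec c_t=(\phi_Sq_t)(\mathbf X)\chi$. Run that recurrence, using Lemma 4.3 for each $\vec c_t$ and each product with $\mathbf Y$. The polynomials involved are negligible outside $S^{(3)}$, which has at most $7W$ cells. This gives the query bound.

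Let $\nu$ be the relative error in Lemma 4.3, and let $E$ be the largest root-mean-square error of an iterate. Each local error acts as a perturbation of $\vec c_t$, and $\|\mathbf Y\|\le1$. Fact 2.2 therefore gives
$$E\le(T+1)^2\,\nu\,\big(2E+\mathsf{poly}(1/\varepsilon)\big),$$
so $E$ is negligible. □

## 5 From Arbitrary Algorithms to Linear Schemes

Throughout Sections 5 and 6, fix an $(\varepsilon^{50},\varepsilon^{-1})$-approximate algorithm that makes at most $Q$ queries. Set $P=2Q/n$. By Fact 3.3 we may assume $P\le\varepsilon^{-3}$. Let $K^\circ$ be $K$ with length $\varepsilon^{25}$ trimmed from both ends of each interval. The lemmas of this section are proved in Appendix B.

A *linear scheme* of length $L$ specifies indices $i_1,\dots,i_L$ and real coefficients. On operators $\mathbf Z_i$ it computes
$$u_0=\chi,\qquad v_t=\sum_{s<t}a_{ts}u_s,\qquad u_t=\mathbf Z_{i_t}v_t,\qquad\xi=\sum_{t=0}^La_tu_t .$$

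**Lemma 5.1.** *Let $1\le m\le n$. Let $\mathbf Z_1,\dots,\mathbf Z_m$ be self-adjoint operators on a real Hilbert space, with spectra in $I_m=[1-2m/n,1]$ and average $\mathbf Z$. For every unit vector $\chi$, some linear scheme of length at most $Pm$ satisfies*
$$\|\mathbf P_{K^\circ}(\xi-f(\mathbf Z)\chi)\|\le\varepsilon^{48},\qquad\|\xi\|\le\varepsilon^{-2}.$$

The scheme may depend on the instance, and its coefficients may be arbitrarily large. We use it to construct analytic approximations of the following kind.

**Definition 5.2.** *A point $x\in[-1,1]$ is $w$-regular if there is a function $g$, analytic on the disc $|z-x|\le w$, such that $|g|\le\varepsilon^{-9}$ on the disc and $|g-f|\le\varepsilon/2$ on its intersection with $K$.*

Regularity is preserved when $w$ decreases.

**Lemma 5.3.** *Let $C_0=20e^{11}$. If $\theta$ lies in a rough level-$N$ cell, then $\cos\theta$ is not $C_0(\sin\theta/N+1/N^2)$-regular.*

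**Lemma 5.4.** *Let $I=[a,b]\subseteq[-1,1]$ have length at least $\varepsilon^5$. Let $p$ be a real polynomial of degree at most $k$, where $1\le k\le\varepsilon^{-4}$. Suppose*
$$\frac1{|I|}\int_Ip^2\le\varepsilon^{-8},\qquad\int_{I\cap K^\circ}(f-p)^2\le\varepsilon^{30}.$$
*Then every $x\in I$ at distance at least $|I|/4$ from $[-1,1]\setminus I$ is $c\big(\sqrt{(x-a)(b-x)}/k+|I|/k^2\big)$-regular.*

## 6 Two Hard Instances

For $w\ge\varepsilon^4$, call points $x_1,\dots,x_W\in[-1,1]$ *$w$-separated* if their pairwise distances are at least $1000\ell w$. In that case $W\le\varepsilon^{-4}$, and for every $j$,
$$\sum_{k\ne j}\frac w{|x_j-x_k|}\le\frac{2(1+\log W)}{1000\ell}\le\frac1{100}.\tag{6.1}$$

### 6.1 Stars: Each Rough Location Costs a Pass

**Theorem 6.1.** *If $x_1,\dots,x_W$ are $w$-separated and $W>P$, then some $x_j$ is $w$-regular. Moreover, if $P<1$, then $f$ is within $\varepsilon/2$ of a constant on $K$.*

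*Proof.* We may assume that each $[x_j-w,x_j+w]$ meets $K$, since otherwise $g=0$ works.

**Step I: the instance.** Let $h=\varepsilon^8$, and let $G_0$ consist of the multiples $x$ of $h$ with $[x-h,x+h]\subseteq K$. Choose $y_j\in G_0$ with $|y_j-x_j|\le2w$, and put $G=G_0\setminus\{y_1,\dots,y_W\}$. Every point of $K$ is within $3h$ of two points of $G_0$, hence of at least one point of $G$.

Take orthonormal vectors $e_j$ and $e_{j,x,i}$ for $j\in[W]$, $x\in G$ and $i\in[n]$. Let $\boldsymbol\Lambda e_j=y_je_j$ and $\boldsymbol\Lambda e_{j,x,i}=xe_{j,x,i}$. With $\beta=\varepsilon^{24}$, set
$$\mathbf X_i=\boldsymbol\Lambda+\beta\sum_{j,x}\big(e_je_{j,x,i}^\top+e_{j,x,i}e_j^\top\big),\qquad\chi=W^{-1/2}\sum_je_j .$$
Since $\|\mathbf X_i-\boldsymbol\Lambda\|=\beta\sqrt{|G|}\le h/2$, the spectra of the $\mathbf X_i$ and of $\mathbf X$ lie in $K^\circ$. Lemma 5.1 with $m=n$ gives a scheme with $\|\xi-f(\mathbf X)\chi\|\le\varepsilon^{48}$.

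**Step II: a linear relation.** Some index $i$ is used at most $P<W$ times. Choose $c\in\mathbb R^W$ such that $\sum_jc_j\langle e_j,v_t\rangle=0$ whenever $i_t=i$. After scaling and relabeling, $c_1=1=\max_j|c_j|$.

For $x\in G$, define $L_x(v)=\sum_jc_j\langle e_{j,x,i},v\rangle$. Then $L_x(\chi)=0$ and $L_x(u_t)=xL_x(v_t)$ for all $t\ge1$. By induction $L_x(\xi)=0$, so $|L_x(f(\mathbf X)\chi)|\le\sqrt W\varepsilon^{48}$.

Write $f[x,y]=\frac{f(y)-f(x)}{y-x}$, with $f[x,x]=0$. Since $(\mathbf X-x\mathbf I)e_{j,x,i}=\frac\beta ne_j$,
$$L_x(f(\mathbf X)\chi)=\frac\beta{n\sqrt W}\sum_jc_j\langle e_j,f[x,\mathbf X]e_j\rangle .$$
The identity
$$(y_j-x)\big(f[x,y]-f[x,y_j]\big)=(y_j-y)f[x,y]+f(y)-f(y_j)$$
shows that $|f[x,y]-f[x,y_j]|\le2|y-y_j|/(\varepsilon h)$. Also $\|(\mathbf X-y_j\mathbf I)e_j\|\le\beta\sqrt{|G|}$. Together these give, for every $x\in G$,
$$\Big|\sum_jc_jf[x,y_j]\Big|\le\frac{nW\varepsilon^{48}}\beta+\frac{2W\beta\sqrt{|G|}}{\varepsilon h}\le\varepsilon^3.\tag{6.2}$$

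**Step III: the approximation.** Define
$$D(z)=\sum_jc_j\frac{z-y_1}{z-y_j},\qquad g(z)=\frac1{D(z)}\sum_jc_jf(y_j)\frac{z-y_1}{z-y_j}.$$
On $|z-x_1|\le2w$, the terms with $j\ne1$ in either sum total at most $8/100$ in absolute value, by (6.1). Thus $|D|\ge1/2$ and $|g|\le3$ on this disc. At points of $G$ in the disc, (6.2) gives $|f-g|\le4\varepsilon^3$.

Cauchy's estimate gives $|g'|\le6/w$ on $|z-x_1|\le3w/2$. Hence, on $K\cap[x_1-w,x_1+w]$,
$$|f-g|\le4\varepsilon^3+3h(1/\varepsilon+6/w)\le\varepsilon/2 .$$
For the last claim take $W=1$, $x_1=0$ and $w=1$. Then $g$ is constant. □

### 6.2 Trees: Locations Divide the Query Budget

**Theorem 6.2.** *Let $1\le m\le n$ and $W\le\varepsilon^{-2}$. Let $x_1,\dots,x_W$ be $\delta$-separated, and suppose that $x_j\pm2\delta\sqrt{mW}\in I_m$ for every $j$. Then some $x_j$ is $\dfrac{c\,\delta}{P/W+\ell}$-regular.*

*Proof.* **Step I: the instance.** Let $\mathbb T_j$ be the infinite rooted tree whose root $o_j$ has label $j$, and in which every vertex has one child for each pair $(i,k)\in[m]\times[W]$. That child has label $k$, and its edge has color $i$.

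Let $\boldsymbol\Lambda$ multiply a vertex of label $k$ by $x_k$. Let $\mathbf A_i$ be the adjacency operator of color $i$. It is the sum of an operator of norm $\sqrt W$ and its transpose. Hence the operators
$$\mathbf Z_i=\boldsymbol\Lambda+\delta\sqrt m\,\mathbf A_i$$
have spectra in $I_m$. Their average $\mathbf Z$ has weight $\delta/\sqrt m$ on every edge.

Apply Lemma 5.1 to the disjoint union of the $\mathbb T_j$, with input $\sum_jo_j$ of norm at most $1/\varepsilon$. We obtain one scheme, of length $L\le Pm$. Its output $\xi_j$ on $\mathbb T_j$ is finitely supported and satisfies
$$\|\xi_j\|\le\varepsilon^{-3},\qquad\|\mathbf P_{K^\circ}(\xi_j-f(\mathbf Z)o_j)\|\le\varepsilon^{47}.\tag{6.3}$$

**Step II: a Frobenius-norm budget.** The *history* of a vertex is the vector in $\mathbb R^L$ of the values of $v_1,\dots,v_L$ there. For $s\in\mathbb R^L$, the *run on $\mathbb T_k$ driven by $s$* uses the same scheme, except that
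$$u_0=0,\qquad u_t=\mathbf Z_{i_t}v_t+\delta\sqrt m\,s_t\,o_k .$$
Let $\mathbf Y_ks$ be its output, $\lambda_k(s)$ the value of that output at the root, and $\mathbf B_ks$ the history of the root. These maps are linear. Each $\mathbf B_k$ is strictly lower triangular, because $v_t$ depends only on $s_1,\dots,s_{t-1}$.

Let $\mathbf D_i$ be the coordinate projection onto $\{t:i_t=i\}$. If a vertex has history $s$, then the subtree of its child $(i,k)$ performs exactly the run driven by $\mathbf D_is$. The squared norm of the output strictly below that vertex is therefore
$$|s|^2:=\sum_{i,k}\|\mathbf Y_k\mathbf D_is\|^2 .$$
In particular,
$$\|\mathbf Y_ks\|^2=\lambda_k(s)^2+|\mathbf B_ks|^2.\tag{6.4}$$

If $|s|=0$, then $\mathbf Y_ks=0$, so $\lambda_k(s)=0$ and $|\mathbf B_ks|=0$. Thus $\lambda_k$ and $\mathbf B_k$ descend to the Euclidean space $\mathcal H=\mathbb R^L/\{s:|s|=0\}$. From now on, their norms are taken in $\mathcal H$. Every linear combination of the $\mathbf B_k$ is still nilpotent there.

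The ranges of the $\mathbf D_i$ are mutually orthogonal in $\mathcal H$ and span it. Choose an orthonormal basis whose vectors each lie in one of these ranges. Such a vector $s$ satisfies $\sum_k\|\mathbf Y_ks\|^2=|s|^2=1$. Summing (6.4) over $k$ and over the basis gives
$$\sum_k\big(\|\lambda_k\|^2+\|\mathbf B_k\|_F^2\big)=\dim\mathcal H\le Pm.\tag{6.5}$$

**Step III: a location with a small share.** Put $\kappa_{jj}=2$, and $\kappa_{jk}=2\delta/|x_j-x_k|$ for $k\ne j$. By (6.1), this symmetric matrix has row sums at most $3$. By (6.5) and averaging, we can fix $j$ with
$$\sum_k\kappa_{jk}\big(\|\lambda_k\|^2+\|\mathbf B_k\|_F^2\big)\le3Pm/W .$$

For complex $\zeta$ with $|\zeta-\mathrm i|\le1/2$, put
$$\omega=x_j+\delta\zeta,\qquad\sigma_k=\frac\delta{\omega-x_k}.$$
Then $|\sigma_k|\le\kappa_{jk}$. Define $\psi_\zeta$ on $\mathbb T_j$ to be $1$ at the root, and to be multiplied by $\sigma_k/\sqrt m$ on passing to a child of label $k$. Pairings with $\psi_\zeta$ below are bilinear.

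Let $s$ be the history of $o_j$, so that $|s|\le\|\xi_j\|$. At the end of the path $(i_1,k_1),\dots,(i_r,k_r)$, the vector $\xi_j$ has the value
$$\lambda_{k_r}\mathbf D_{i_r}\mathbf B_{k_{r-1}}\mathbf D_{i_{r-1}}\cdots\mathbf B_{k_1}\mathbf D_{i_1}s .$$
Sum over all paths and use $\sum_i\mathbf D_i=\mathbf I$. With $\lambda=m^{-1/2}\sum_k\sigma_k\lambda_k$ and $\mathbf B=m^{-1/2}\sum_k\sigma_k\mathbf B_k$, we get
$$\langle\xi_j,\psi_\zeta\rangle=\xi_j(o_j)+\lambda(\mathbf I-\mathbf B)^{-1}s .$$
Cauchy–Schwarz and the choice of $j$ give $\|\lambda\|^2+\|\mathbf B\|_F^2\le9P/W$. Lemma 2.4 now yields
$$|\langle\xi_j,\psi_\zeta\rangle|\le3\varepsilon^{-3}e^{5P/W}.\tag{6.6}$$

**Step IV: the resolvent.** Set
$$z=\omega+\delta\sum_k\sigma_k=x_j+\delta\Big(\zeta+\frac1\zeta+\sum_{k\ne j}\sigma_k\Big).$$
At a non-root vertex of label $k$, the ratio $(\mathbf Z\psi_\zeta)/\psi_\zeta$ equals $x_k+\delta/\sigma_k+\delta\sum_l\sigma_l=z$. At the root it equals $z-\delta\zeta$. Hence, pointwise,
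$$(z-\mathbf Z)\psi_\zeta=\delta\zeta\,o_j .$$
Moreover,
$$\operatorname{Im}z=\Big(1-\sum_k|\sigma_k|^2\Big)\operatorname{Im}\omega,\qquad\|\psi_\zeta\|^2=\sum_{r\ge0}\Big(\sum_k|\sigma_k|^2\Big)^r .$$
So if $\operatorname{Im}z>0$, then $\psi_\zeta$ is square summable and $(z-\mathbf Z)^{-1}o_j=\psi_\zeta/(\delta\zeta)$.

On the circle $|\zeta-\mathrm i|=1/2$ we have $|\zeta+1/\zeta|\ge1/2$, while $\sum_{k\ne j}|\sigma_k|\le1/50$. By Rouché's theorem, each $z$ in the disc $\Omega=\{|z-x_j|<\delta/3\}$ has exactly one preimage $\zeta(z)$ inside this circle. That preimage is simple, so it is analytic in $z$.

For a real, finitely supported $v$, define
$$\Phi_v(z)=\frac{\langle v,\psi_{\zeta(z)}\rangle}{\delta\zeta(z)},\qquad\rho_v(z)=\frac{\mathrm i}{2\pi}\Big(\Phi_v(z)-\overline{\Phi_v(\bar z)}\Big).$$
Both are analytic on $\Omega$, and $\Phi_v(z)=\langle v,(z-\mathbf Z)^{-1}o_j\rangle$ on its upper half. By Stieltjes inversion, $\rho_v$ is the density of the measure $S\mapsto\langle v,\mathbf P_So_j\rangle$ on $\Omega\cap\mathbb R$.

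Since $\operatorname{Im}(1/\zeta)\le-2/3$, we have $\operatorname{Re}\rho_{o_j}\ge1/(5\delta)$ throughout $\Omega$. The function $g=\rho_{\xi_j}/\rho_{o_j}$ is therefore analytic on $\Omega$. By (6.6),
$$|g|\le10\,\varepsilon^{-3}e^{5P/W}\quad\text{on }\Omega.\tag{6.7}$$

**Step V: the approximation.** Project $\xi_j$ onto the cyclic subspace of $\mathbf Z$ generated by $o_j$. In the spectral representation of this subspace, the result equals $g$ on $\Omega\cap\mathbb R$. The projection commutes with $\mathbf P_{K^\circ}$ and fixes $f(\mathbf Z)o_j$. For $I=[x_j-\delta/8,x_j+\delta/8]$, (6.3) therefore gives
$$\int_Ig^2\le5\delta\varepsilon^{-6},\qquad\int_{I\cap K^\circ}(f-g)^2\le5\delta\varepsilon^{94}.$$
By (6.7), a Taylor polynomial of $g$ of degree $O(P/W+\ell)\le\varepsilon^{-4}$ is within $\varepsilon^{20}$ of $g$ on $I$. Apply Lemma 5.4 to this polynomial at $x_j$. □

## 7 Algorithms and Main Theorems

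### 7.1 Our Algorithm

Let $N^*$ be the first level without rough cells. At each level $N\le N^*$, set $G_N=\sum_{J\text{ smooth}}\phi_Jp_J$.

For $N<N^*$, choose $M$ to attain the minimum in (1.1). Let $S_N$ be the union of the $W(N,M)$ counted cells, enlarged by two level-$M$ cells on each side. Define
$$H_1=G_1,\qquad H_{2N}=H_N+\phi_{S_N}(G_{2N}-H_N).$$

> **Algorithm 2** `ApplyFunction`$(f,K,\chi)$
>
> 1. Compute $\xi\leftarrow H_1(\mathbf X)\chi$ using at most $\ell$ full products.
> 2. For each level $N<N^*$, compute $\big(\phi_{S_N}(G_{2N}-H_N)\big)(\mathbf X)\chi$ by Theorem 4.4 and add it to $\xi$.
> 3. Return $\xi$.

All the polynomials and projections used are independent of the matrices and of $\chi$.

### 7.2 Our Main Theorems

**Theorem 7.1** (upper bound). *Under Assumption 2.1, Algorithm 2 is $(2\varepsilon,2\varepsilon^{-10})$-approximate for $(f,K)$. It uses $\widetilde O(\mathcal C_n)$ queries and vector operations.*

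*Proof.* At level $N$, the interval $\cos(3J)$ has length at least $2/N^2$. Chebyshev's growth bound gives $|p_J|\le\varepsilon^{-10}(4N^2)^\ell\le e^{6\ell^2}$ on $[-1,1]$.

Let $R_N$ be the union of the sets $3J$ over the rough level-$N$ cells. By Lemma 4.2, the following hold up to negligible errors:
$$|G_N|\le\varepsilon^{-10}\ \text{ on }[-1,1],\qquad|G_N-f|\le\varepsilon\ \text{ on }K\setminus\cos(R_N).$$

The same bounds hold for $H_N$ by induction. Indeed, $H_{2N}$ is a pointwise convex combination of $H_N$ and $G_{2N}$, and the weight of $H_N$ is negligible on $R_N$. Also $\deg H_N=O(N\ell^2)$.

Since $R_{N^*}$ is empty, $H_{N^*}$ approximates $f$ on all of $K$. Theorem 4.4, summed over the $O(\ell)$ levels, gives the cost. It also shows that $\xi-H_{N^*}(\mathbf X)\chi$ has negligible root-mean-square norm. By Markov's inequality, the failure probability is at most $\varepsilon$. □

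**Theorem 7.2** (lower bound). *Under Assumption 2.1, suppose that no constant is within $\varepsilon/2$ of $f$ on $K$. Then every $(\varepsilon^{50},\varepsilon^{-1})$-approximate algorithm for $(f,K)$ makes $\widetilde\Omega(\mathcal C_n)$ queries in the worst case.*

Appendix C derives this from Theorems 6.1 and 6.2.

*Remark 7.3.* By the AM–GM inequality, $\mathcal C_n\ge\sqrt nN^*$, while $\deg H_{N^*}=\widetilde O(N^*)$. This is the $\sqrt n$ limit stated in Section 1.3.

The proof of Theorem 7.1 also allows us to declare extra cells rough, with the cost (1.1) computed accordingly. If every remaining $p_J$ is a constant in $[0,1]$, then $0\le H_{N^*}\le1$ on $[-1,1]$.

### 7.3 Many Principal Component Projections at Once

Let $\theta_1<\dots<\theta_k$ lie in $[2\gamma,\pi-2\gamma]$, with consecutive distances at least $\Delta\ge3\gamma$. Prescribe $s_j(\cos\theta)=0$ for $\theta\le\theta_j-\gamma$ and $s_j(\cos\theta)=1$ for $\theta\ge\theta_j+\gamma$. Let $K_j$ be the set on which $s_j$ is prescribed.

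**Theorem 7.4.** *Let $\varepsilon\le(\gamma/n)^C$ for a sufficiently large constant $C$.*

1. *With $\widetilde O(nk+\sqrt{nk}/\gamma)$ queries, one can compute $\xi_1,\dots,\xi_k$ such that, with probability at least $2/3$, $\|\xi_j-\bar s_j(\mathbf X)\chi\|\le\varepsilon$ for all $j$. Here $\bar s_j$ is an extension of $s_j$ with values in $[0,1]$.*
2. *If $\Delta\ge1/\sqrt{nk}$, then $\widetilde\Omega(nk+\sqrt{nk}/\gamma)$ queries are necessary. This holds even if we require only accuracy $\varepsilon$ on each $K_j$ and $\|\xi_j\|\le2$.*

The proof is in Appendix D.

*Remark 7.5.* The upper bounds use only exact products with $\mathbf X$ and unbiased samples of norm at most one. For a data matrix $\mathbf A$ with rows $a_i\in\mathbb R^d$, take $\mathbf X=\mathbf I-\mathbf A^\top\mathbf A/\|\mathbf A\|_F^2$. Sample $\mathbf I-a_ia_i^\top/\|a_i\|^2$ with probability proportional to $\|a_i\|^2$. The role of $n$ is then played by $\mathsf{nnz}(\mathbf A)/d$, which we take to be at least $1$.

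A relative gap $\bar\gamma$ at a threshold of at least $\lambda$ has angular width $\Omega(\bar\gamma\sqrt\lambda/\|\mathbf A\|_F)$. Consider $k$ such thresholds, with consecutive ratios at least $1+\bar\gamma$. After the scalar precomputation, we obtain all $k$ gap-free projections in the sense of [2] in time
$$\widetilde O\Big(k\cdot\mathsf{nnz}(\mathbf A)+\bar\gamma^{-1}\sqrt{k\cdot\mathsf{nnz}(\mathbf A)\,d\,\|\mathbf A\|_F^2/\lambda}\Big).$$
The second term is smaller than that of $k$ runs of [11] by a factor $\sqrt{k\|\mathbf A\|^2/\lambda}$.

## 8 Conclusion

- Formula (1.1) gives the high-accuracy query complexity of applying any Lipschitz function to a finite sum.
- One variance-reduced Chebyshev method attains it for every function.
- Different spectral thresholds can share samples, and the resulting $\sqrt k$ dependence is optimal for spread-out thresholds.

The characterization has two limits. Because of the polynomial change in accuracy, it does not determine the exponent of $1/\varepsilon$ for tasks whose cost is polynomial in $1/\varepsilon$; for gap-free tasks there is a similar slack in the norm bound. Also, our hard instances have very large dimension and summands of high rank, so they give no running-time lower bound for explicit data matrices.

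# Appendix

## A Proof of Lemma 4.2

Consider the even trigonometric polynomial $\mathcal T_D\big(1+\cos t-\cos(1/M)\big)^2$. It is at most $1$ for $1/M\le|t|\le\pi$, and at least $\frac14e^{cD/M}$ for $|t|\le1/(2M)$. Normalize it to a kernel $\Psi$ of integral $1$ over a period. For a suitable $D=O(M\ell^2)$, the mass of $\Psi$ outside $[-1/M,1/M]$ is at most $\eta$.

Set $\phi_J(\cos\theta)=\int_{J\cup(-J)}\Psi(\theta-t)\,dt$. These functions are nonnegative and sum to $1$. They are even trigonometric polynomials, hence polynomials in $\cos\theta$. If $\operatorname{dist}(\theta,J)\ge\pi/M$, then all of $J\cup(-J)$ is at circular distance more than $1/M$ from $\theta$. This gives the last claim. □

## B Appendix for Section 5

### B.1 Proof of Lemma 5.1

**Step I: finite dimension and $m=n$.** Let the instance have dimension $d$. Let $\mathbf Z_i'$ act on $d\times k$ matrices by left multiplication with $\mathbf Z_i$, and put $\chi'=\chi e_1^\top$. Draw a Haar-random orthogonal map $\mathbf O$ of this $dk$-dimensional space. Run the algorithm on the matrices $\mathbf O\mathbf Z_i'\mathbf O^\top$ and the vector $\mathbf O\chi'$. Treat its output as one extra query.

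We expose $\mathbf O$ gradually on a subspace $E$, initially the span of $\chi'$. Conditioned on what has been exposed, $\mathbf O$ is a uniform isometry from $E^\perp$ to $(\mathbf OE)^\perp$. For a query $v$, the component of $\mathbf O^\top v$ in $E^\perp$ therefore has a uniform direction. Generate that direction by projecting a fresh standard Gaussian matrix $\mathbf G_t$ onto $E^\perp$. Then expose $\mathbf O$ on $\mathbf Z'_{i_t}\mathbf O^\top v$, and add both vectors to $E$.

By induction, each pulled-back query is a linear combination of $\chi'$, the earlier pulled-back answers, and the $\mathbf G_t$. The same holds for the pulled-back output.

The rows of $\mathbf G_1,\dots,\mathbf G_{Q+1}$ span a uniformly random subspace of $\mathbb R^k$ of dimension $d(Q+1)$. Take $k$ large. With probability greater than $1/3$, there is a vector $h$ orthogonal to this subspace with $\langle h,e_1\rangle=1$ and $\|h\|\le2$. Fix an outcome in which this holds and the algorithm succeeds.

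The map $\mathbf V\mapsto\mathbf Vh$ has norm at most $2$. It kills every $\mathbf G_t$, sends $\chi'$ to $\chi$, and intertwines $\mathbf Z_i'$ with $\mathbf Z_i$. It therefore turns this execution into a linear scheme of length at most $Q$ with
$$\|\mathbf P_K(\xi-f(\mathbf Z)\chi)\|\le2\varepsilon^{50},\qquad\|\xi\|\le2/\varepsilon .$$

**Step II: arbitrary dimension.** Compress the operators to the span of all words of length at most $D$ applied to $\chi$, and use Step I. For $D\ge Q$, the scheme has the same output on the original instance. Polynomials of degree at most $D-Q$ in the average operator also act identically on $\xi$ and on $\chi$ in the two instances.

Choose a continuous $\varphi$ with $\mathbb 1_{K^\circ}\le\varphi\le\mathbb 1_K$, and approximate $\varphi$ and $\varphi f$ uniformly by polynomials. For large $D$, this gives error at most $3\varepsilon^{50}$ on $K^\circ$.

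**Step III: general $m$.** Take $q=\lfloor n/m\rfloor$ orthogonal copies of the space, with input $q^{-1/2}(\chi,\dots,\chi)$. Give each copy its own $m$ indices. On that copy, these indices act as the contractions $\mathbf I-\frac nm(\mathbf I-\mathbf Z_i)$, and all other indices act as $\mathbf I$. The average acts as $\mathbf Z$ on every copy.

Apply Step II. The indices of some copy are used at most $Q/q\le Pm$ times. Restrict the scheme to that copy, eliminate the identity steps, and rewrite the other steps in terms of the $\mathbf Z_i$. After rescaling, the error is at most $3\sqrt n\,\varepsilon^{50}\le\varepsilon^{48}$ and the norm is at most $2\sqrt n/\varepsilon\le\varepsilon^{-2}$. □

### B.2 Proof of Lemma 5.3

Let $J$ be the cell, and put $r=20(\sin\theta/N+1/N^2)$. The set $\cos(3J)$ lies within distance $r$ of $\cos\theta$. Suppose $g$ witnesses regularity at radius $e^{11}r$. On $\cos(3J)$, its degree-$\ell$ Taylor polynomial has error at most $\varepsilon^{-9}\sum_{j>\ell}e^{-11j}\le\varepsilon/2$. The real part of this polynomial shows that $J$ is smooth. □

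### B.3 Proof of Lemma 5.4

By Fact 2.3, $|p|\le2\varepsilon^{-8}$ on $I$, and $f-p$ is $\varepsilon^{-22}$-Lipschitz there.

Let $y\in K\cap I$ be at distance at least $|I|/8$ from $[-1,1]\setminus I$. The $\varepsilon^{24}$-neighborhood of $y$ contains a subinterval of $I\cap K^\circ$ of length $\varepsilon^{24}/2$. If $|f(y)-p(y)|>\varepsilon/2$, then $|f-p|>\varepsilon/4$ on that subinterval. This contradicts the bound $\varepsilon^{30}$. Hence $|f(y)-p(y)|\le\varepsilon/2$.

For small $c$, every point of $K$ in the stated disc around $x$ is such a point $y$. Fact 2.3 also gives $|p|\le2e\,\varepsilon^{-8}\le\varepsilon^{-9}$ on this disc. □

## C Proof of Theorem 7.2

Theorem 6.1 gives $P\ge1$, which accounts for the term $n$ in (1.1). Fix a level $N$ that has a rough cell. We must find $M$ whose cost in (1.1) is $\widetilde O(nP)$.

Call the midpoints of the rough level-$N$ cells *rough angles*. Negating all the matrices replaces $\theta$ by $\pi-\theta$, so each argument for $[0,\pi/2]$ also applies to $[\pi/2,\pi]$.

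**Step I: counting rough cells.** Consider the rough angles in $[\alpha,2\alpha]\cap[0,\pi/2]$, where $\alpha\ge1/N$. By Lemma 5.3, their cosines are not $w$-regular for $w=3C_0\alpha/N\ge\varepsilon^4$. Consecutive cosines differ by at least $2\alpha/N$, so keeping one in every $O(\ell)$ gives a $w$-separated set. By Theorem 6.1, this set has at most $P$ points. Summing over $O(\ell)$ dyadic values of $\alpha$,
$$W(N,N)=O(\ell^2P).\tag{C.1}$$

**Step II: choosing $M$.** If $nW(N,N)>N^2$, take $M=N$ and use (C.1).

Otherwise, let $M$ be the least level with $M^2\ge nW(N,M)$, and write $W=W(N,M)$. Since $W(N,M)$ is nondecreasing in $M$, minimality gives
$$nW\le M^2\le4nW .$$
As $W\le M$, it follows that $M\le4n$. The cost of this $M$ is at most $2NM$, so it remains to show that $NM=\widetilde O(nP)$.

Choose one rough angle in each of the $W$ cells. By symmetry, we may assume that at least half of them lie in $[0,\pi/2]$. Cover this interval by $[0,n^{-1/2}]$ and $O(\ell)$ ranges $[\alpha,2\alpha]\cap[0,\pi/2]$ with $\alpha\ge n^{-1/2}$. One of these ranges contains $\Omega(W/\ell)$ chosen angles.

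**Step III: a range $[\alpha,2\alpha]$.** Keep every second chosen angle in the range. This leaves $W'=\Omega(W/\ell)$ cosines $x_j$, at pairwise distance at least $2\alpha/M$. Set
$$m=\min\{n,\lceil2\alpha^2n\rceil\}\le3\alpha^2n,\qquad\delta=\frac\alpha{500\,\ell M}\ge\varepsilon^4 .$$
The $x_j$ are $\delta$-separated. They satisfy $\alpha^2/3\le1-x_j\le m/n$, and $nW\le M^2$ implies $2\delta\sqrt{mW'}\le\alpha^2/3$. So Theorem 6.2 applies.

Since $N\ge M\ge1/\alpha$, Lemma 5.3 forces
$$\frac{c\,\delta}{P/W'+\ell}<\frac{3C_0\alpha}N .$$
Consequently
$$NM=\widetilde O\big(M^2(P/W+1)\big)=\widetilde O\big(n(P+W)\big)=\widetilde O(nP),$$
where the last step uses (C.1).

**Step IV: the range $[0,n^{-1/2}]$.** This range meets at most $1+M/(\pi\sqrt n)\le2\sqrt W$ level-$M$ cells. Hence $W=O(\ell^2)$ and $M=O(\ell\sqrt n)$.

Apply Lemma 5.1 with $m=1$ to multiplication by $x$ on $L^2(I_1)$, with normalized Lebesgue measure and $\chi=1$. The output is a polynomial of degree at most $P$ that satisfies the hypotheses of Lemma 5.4. For every $\theta\le n^{-1/2}$, the point $\cos\theta$ is therefore regular at radius
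$$c\Big(\frac\theta{\sqrt nP}+\frac1{(\sqrt nP)^2}\Big).$$
One such $\theta$ is a rough angle, so Lemma 5.3 gives $N=O(\sqrt nP)$. Again $NM=\widetilde O(nP)$. □

## D Proof of Theorem 7.4

Call the intervals $(\theta_j-\gamma,\theta_j+\gamma)$ *zones*. Call the remaining closed intervals *bands*, numbered $0,\dots,k$. Each band has length at least $\gamma$.

**Step I: one filter.** Consider any function that alternates between $0$ and $1$ on bands separated by $k'\ge1$ zones of length at least $\gamma'$. Declare a cell $J$ rough if $3J$ meets two bands. In that case $3J$ contains a whole zone. So each level has at most $3k'$ such cells, and levels above $3\pi/\gamma'$ have none. All other cells can use $p_J\in\{0,1\}$.

Take $M$ to be the largest level not exceeding $\min\{N,\sqrt{nk'}\}$. By Theorem 7.1 and Remark 7.3, a $[0,1]$-valued approximation of the filter can be applied with
$$\widetilde O\big(nk'+\sqrt{nk'}/\gamma'\big)\tag{D.1}$$
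queries.

**Step II: all projections.** First apply such a filter $H$, close to $1$ on even bands and to $0$ on odd bands. Let $\widehat B_b$ be band $b$ together with the closures of its adjacent zones. Let $h_b$ vanish outside $\widehat B_b$. On $\widehat B_b$, let it equal $H$ for even $b$ and $1-H$ for odd $b$.

Up to the working accuracy, we now have the following vectors for $r=1$:
$$\sum_{b\,\equiv\,a\ (\mathrm{mod}\ 2^r)}h_b(\mathbf X)\chi,\qquad0\le a<2^r .$$
Within one residue class, consecutive sets $\widehat B_b$ are at least $(2^r-1)\gamma$ apart. A filter with at most $k/2^r$ zones of at least this length therefore splits the class into its two classes modulo $2^{r+1}$. By (D.1), doing this for all classes costs
$$2^r\cdot\widetilde O\Big(\frac{nk}{2^r}+\frac{\sqrt{nk/2^r}}{2^r\gamma}\Big)=\widetilde O\Big(nk+\frac{\sqrt{nk}}\gamma\Big).$$

After $O(\log(k+1))$ rounds we have every $h_b(\mathbf X)\chi$. Output $\xi_j=\sum_{b\ge j}h_b(\mathbf X)\chi$. There are $O(k)$ filter applications, and each filter is a contraction. Working accuracy $\varepsilon/\mathsf{poly}(k)$ therefore controls both the total error and the failure probability. This proves part 1.

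**Step III: the lower bound.** The alternating sum of the outputs is $(k\varepsilon,2k)$-approximate for the alternating filter on the union of the bands. Extend this filter linearly across the zones. Apply Theorem 7.2 with $\varepsilon_*=c\gamma^2/n$ in place of $\varepsilon$, and let $\ell$ now refer to $\varepsilon_*$.

Let $N$ be the largest level with $N\le c/(\ell^2\gamma)$. If there is none, then $k$ and $1/\gamma$ are $\widetilde O(1)$, and $\mathcal C_n\ge n$ suffices.

We claim that a level-$N$ cell $J$ containing some $\theta_j$ is rough. Suppose $p_J$ exists, and let $A=\max_{\theta\in3J}|p_J(\cos\theta)|$. On $3J$ we have $\sin\theta=O(N|\cos(3J)|)$. By Fact 2.3, $p_J(\cos\theta)$ is therefore $O(\ell^2NA)$-Lipschitz there.

Every point of $3J$ is within $2\gamma$ of a band point in $3J$. For small $c$, this gives $A\le3$. The change of $p_J$ across the zone of $\theta_j$ is then $O(c)$. But that change must be at least $1-2\varepsilon_*$, which proves the claim.

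It follows that $W(N,M)=\Omega(k\min\{1,M\Delta\})$.

- If $M\Delta\ge1$, the cost in (1.1) is $\Omega(Nnk/M+NM)=\Omega(nk+N\sqrt{nk})$.
- If $M\Delta<1$, the cost is $\Omega(Nnk\Delta)$.

Since $N=\widetilde\Omega(1/\gamma)$ and $\Delta\ge\max\{3\gamma,1/\sqrt{nk}\}$, both are $\widetilde\Omega(nk+\sqrt{nk}/\gamma)$. □
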